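\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\DS}{\mathbf{DS}}
\newcommand{\Synt}{\mathrm{Synt}}
\newcommand{\al}{\mathrm{alph}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\true}{\mathit{true}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pp}{\mathbin{\|}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tm}{\mathcal{T}}

\title{Model checking for Process Rewrite Systems and action-based regular properties with bounded switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Process Rewrite Systems (PRSs) combine pushdown processes and Petri nets. Their linear-time model-checking problem is undecidable in general, and is known to be decidable for the logic with strict \emph{eventually}, strict \emph{always} and their past versions. We prove decidability for every regular property whose violations have \emph{bounded switching}: they are recognized by a finite ordered monoid in which any interleaving of two words is dominated by one with boundedly many context switches. This gives a larger decidable fragment of temporal logic, in which violations may be described with \emph{next} and a restricted \emph{until} under \emph{infinitely often}. It also gives the positive half of a dichotomy for infinite runs. For any set of $\omega$-regular languages, model checking against Boolean combinations of their instances, obtained by renaming and hiding actions, is decidable if all their syntactic monoids lie in the variety $\DS$. Otherwise it is undecidable, already for PA processes.
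\end{abstract}

\section{Introduction}

A program with recursive procedures and dynamically created threads has infinitely many states for two different reasons. Either one alone is manageable: action-based linear temporal logic (ALTL) can be model checked on pushdown processes and on Petri nets. The Process Rewrite Systems (PRSs) of Mayr \cite{RMayr} allow both. Their reachability problem is still decidable, but ALTL model checking is undecidable even for the subclass of PA processes \cite{BH}. One therefore wants to know which linear-time properties of PRSs can be checked.

Bozzelli \cite{Boz} proved decidability, on infinite runs, for Boolean combinations of formulae $F\psi$ and $GF\psi$ with $\psi$ propositional. Bozzelli, K\v{r}et\'{\i}nsk\'y, \v{R}eh\'ak and Strej\v{c}ek \cite{BKRS,KRS} extended this to all runs, to PRSs with a weak finite control, and to the logic $\mathrm{LTL}(F_s,P_s)$ of strict \emph{eventually} and its past version. They also covered the deterministic fragment $\mathrm{LTL}^{det}$. On the negative side, they showed undecidability for PA with \emph{until} alone, and with \emph{next} together with \emph{infinitely often}, negation being allowed in both cases. To our knowledge these are the strongest results available. They compare fragments given by sets of modalities, and leave open the status of other regular properties.

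\medskip\noindent\emph{Our contribution}: We identify a semantic condition, bounded switching, under which a PRS can be replaced by a Petri net. There are three results.
\begin{enumerate}
\item It is decidable whether a PRS has an infinite run, or a finite maximal run, in a given regular language recognized by a monitor with bounded switching (Theorem~\ref{thm:main}).
\item Take any set of $\omega$-regular languages, and form Boolean combinations of their instances under renaming and hiding of actions. Model checking this logic on the infinite runs of PRSs is decidable if and only if all the languages have their syntactic monoid in $\DS$ (Theorem~\ref{thm:dich}). The fragment of \cite{Boz} is the logic generated by $Fa$ and $GFa$. The class $\DS$ includes $\mathrm{LTL}(F_s,P_s)$, and also properties outside ALTL, such as modular counting.
\item Without closure under negation one can go beyond $\DS$. We give a decidable fragment that strictly extends those above, for all runs and with weak control (Theorem~\ref{thm:altl}). It contains, for example, ``under strong fairness, from some time on any two \emph{enter} actions are separated by an \emph{exit}''.
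\end{enumerate}

\noindent\emph{Plan of the paper}: Section~2 fixes notation. Section~3 introduces monitors, states the main decision problem and derives the applications to model checking. Section~4 solves that problem, and Section~5 proves undecidability outside $\DS$. All deferred proofs are in the Appendix.

\medskip\noindent\emph{Related work}: Summarizing procedure calls by rules of a Petri net, computed by saturation, is the method of \cite{RMayr,Boz}, and our normal form is a variant of Mayr's. In those papers a summary is a single step. Ours are words, which remain free to interleave with their environment. Bounding context switches is a known under-approximation \cite{QR}; here the property makes the bound exact.

Amarilli and Paperman \cite{AP} study whether given finite words have an interleaving in a regular language, and $\DS$ already appears there as a threshold for NP-hardness. Our sufficient condition for bounded switching is an inequality of a shape used by Cano G\'omez and Pin \cite{CP} in their study of shuffle, and is close to the inequalities of Pin and Weil \cite{PW} for polynomial closure. Our temporal fragment extends the logic LIO of \cite{BRS}. For a fixed number of pushdown threads, fragments of state-based LTL are studied in \cite{KG}.

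\section{Preliminaries}

\subsection{Process Rewrite Systems}

\emph{Terms} over a finite set $\Var$ of variables are given by $t::=\eps\mid X\mid t.t\mid t\pp t$. Both operations are associative with unit $\eps$, and $\pp$ is commutative.

\begin{Definition}[Process Rewrite System]
A \emph{PRS} over a finite alphabet $\Sigma$ of actions is a finite set $\Re$ of rules $t\xrightarrow{a}t'$ with $t\neq\eps$ and $a\in\Sigma$. Its \emph{steps} form the least relation that contains the rules and in which $t\xrightarrow{a}t'$ implies $s\pp t\xrightarrow{a}s\pp t'$ and $s.t\xrightarrow{a}s.t'$.
\end{Definition}

As in \cite{Boz}, the active side of a sequential composition is the right one. A \emph{derivation} is a finite or infinite sequence of consecutive steps. Its \emph{word} is its sequence of rules, and its \emph{trace} is its sequence of actions. A \emph{run} is a derivation that cannot be extended. A PRS is a \emph{PA} if all its left-hand sides are variables.

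A \emph{weakly extended} PRS \cite{BKRS} has in addition a finite partially ordered set of control states. Each rule has a source state $p$ and a target state $q\le p$. It applies only in state $p$, and changes the state to $q$.

A PRS is in \emph{normal form} if each rule is of one of the following kinds:
\begin{description}
\item[PAR rules:] $X_1\pp\cdots\pp X_p\to Y_1\pp\cdots\pp Y_q$ with $p,q\ge1$;
\item[call rules:] $X\to Y.Z$;
\item[return rules:] $Y.W\to W'$.
\end{description}

\subsection{ALTL and regular properties}

Let $\Sigma^\infty=\Sigma^*\cup\Sigma^\omega$, let $\eps^\omega=\eps$, and let $\al(w)$ be the set of letters of $w$. A language $L\subseteq\Sigma^\infty$ is \emph{regular} if its finite part is regular and its infinite part is $\omega$-regular. Such languages are given by automata. A \emph{relabelling} is a map $\lambda:\Sigma\to\Gamma\cup\{\eps\}$, extended to words letter by letter.

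ALTL formulae $\varphi::=\true\mid\neg\varphi\mid\varphi\wedge\varphi\mid\ang{a}\varphi\mid\varphi\,U\varphi$ denote regular sets of traces. The formula $\ang a\varphi$ holds on the words $a\sigma$ such that $\sigma$ satisfies $\varphi$. The formula $\varphi\,U\varphi'$ holds if some suffix, possibly empty, satisfies $\varphi'$ and all earlier suffixes satisfy $\varphi$. We put $F\varphi=\true\,U\varphi$ and $G\varphi=\neg F\neg\varphi$, and write $a$ for $\ang a\true$. Boolean combinations of formulae $a$ are called \emph{propositional}. \emph{Model checking} asks whether the traces of all runs from a given term satisfy a given property. \emph{Model checking on infinite runs} asks this of the infinite runs only.

The \emph{syntactic congruence} of a regular $L\subseteq\Sigma^\infty$ is defined by $u\equiv_Lv$ if, for all $x,y,z\in\Sigma^*$,
\[
xuyz^\omega\in L\iff xvyz^\omega\in L\qquad\text{and}\qquad x(uy)^\omega\in L\iff x(vy)^\omega\in L .
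\]
The monoid $\Synt(L)=\Sigma^*/{\equiv_L}$ is finite and computable. If $u_i\equiv_Lv_i$ for all $i$, then $u_0u_1\cdots\in L$ if and only if $v_0v_1\cdots\in L$ \cite{Arn,DK,PP}.

In a monoid $M$, write $s\le_\Jc t$ if $s\in MtM$. A finite monoid is in $\DS$ if every $\Jc$-class containing an idempotent is closed under products. This class contains all finite groups and all finite commutative monoids, and is closed under submonoids, quotients and finite products \cite{Alm}. Its aperiodic members form the class $\mathbf{DA}$. A regular $L\subseteq\Sigma^\infty$ is definable in two-variable first-order logic $\mathrm{FO}^2[<]$ if and only if $\Synt(L)\in\mathbf{DA}$ \cite{DK}. Formulae of $\mathrm{LTL}(F_s,P_s)$ translate directly into $\mathrm{FO}^2[<]$.

About Petri nets we need only the following.

\begin{Proposition}[see \cite{EMayr,Esp}]\label{prop:pn}
Given a marked Petri net whose transitions are labelled by letters, and a regular language $L$, it is decidable whether the net has a firing sequence with label in $L$ that is (i) finite, (ii) finite and ending in a given marking, or (iii) infinite. If it has, such a label can be computed, and in case (iii) it can be taken ultimately periodic.
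\end{Proposition}

For the last assertion, search the product with a B\"uchi automaton for an accepting self-covering sequence; one exists by Dickson's lemma.

\section{Monitors}

\begin{Definition}[Monitor]
A \emph{monitor} over $\Sigma$ is a preorder $\preceq$ on $\Sigma^*$ such that $\preceq$ is compatible with concatenation, its equivalence $\approx$ has finite index, and $\eps$ is comparable only with itself. It is given by the finite ordered monoid $\Sigma^*/{\approx}$. It \emph{recognizes} $L\subseteq\Sigma^\infty$ if, whenever $u_0u_1\cdots\in L$ and $u_i\preceq v_i$ for all $i$, also $v_0v_1\cdots\in L$. Here the $u_i$ are finite and may be empty.
\end{Definition}

An \emph{exponent} of a monitor is an $n\ge1$ with $u^n\approx u^{2n}$ for all $u$. The class of $u^n$ does not depend on the exponent chosen.

\begin{Definition}[Bounded switching]
A monitor is \emph{$K$-switching} if, for every interleaving $w$ of two finite words $u$ and $v$, there are factorizations $u=u_1\cdots u_K$ and $v=v_0\cdots v_K$, with possibly empty factors, such that
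\[
w\preceq v_0u_1v_1\cdots u_Kv_K .
\]
It has \emph{bounded switching} if it is $K$-switching for some $K\ge1$. It is \emph{absorbing} if, for an exponent $n$,
\[
w^n\preceq(w^nzw^n)^n\qquad\text{whenever }\al(z)\subseteq\al(w).
\]
A regular language is \emph{absorbing} if some absorbing monitor recognizes it.
\end{Definition}

The next two propositions are proved in Appendix~A.

\begin{Proposition}\label{prop:switch}\leavevmode
\begin{enumerate}
\item Every absorbing monitor has bounded switching.
\item From a monitor with bounded switching one can compute a $K$ for which it is $K$-switching.
\item Let $\preceq$ be $K$-switching over $\Gamma$, and let $\lambda:\Sigma\to\Gamma\cup\{\eps\}$. Let $\sim$ be a congruence on $\Sigma^*$ with finite commutative quotient, in which $\{\eps\}$ is a class. Then ``$\lambda(u)\preceq\lambda(v)$ and $u\sim v$'' is a $K$-switching monitor.
\end{enumerate}
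\end{Proposition}

\begin{Proposition}\label{prop:abs}
The following languages are absorbing, and monitors for them can be computed.
\begin{enumerate}
\item Every regular $L$ with $\Synt(L)\in\DS$, and its complement.
\item Finite unions and intersections of absorbing languages, and their inverse images under relabellings.
\item For absorbing $R\subseteq\Sigma^*$ and $L\subseteq\Sigma^\infty$: the product $RL$, and the set of infinite words having infinitely many factorizations $u\sigma$ with $u\in R$ and $\sigma\in L$.
\item When $\Sigma$ is the edge set of a finite directed multigraph whose only simple cycles are loops: the set of infinite paths from a vertex $p$, and the set of finite paths from $p$ to a vertex $q$.
\end{enumerate}
\end{Proposition}

\subsection{Model-checking of PRSs}

Our decidability results all come from one problem.

\begin{description}
\item[Problem 1:] \emph{The input is a PRS $\Re$ over $\Sigma$, a term $t_0$, a monitor over $\Sigma$ with bounded switching, and a regular language $L$ that it recognizes.}

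\emph{(a) Is there an infinite derivation from $t_0$ with trace in $L$?}

\emph{(b) Given also $D\subseteq\Re$, is there a finite derivation from $t_0$ with trace in $L$, ending in a term to which no rule of $D$ applies?}
\end{description}

\begin{Theorem}\label{thm:main}
Both parts of Problem~1 are decidable.
\end{Theorem}

The proof is in Section~\ref{sec:dec}. We first draw the consequences.

Let $\mathcal L$ be a set of $\omega$-regular languages. An \emph{atom} is a pair $(\lambda,L)$, where $L\subseteq\Gamma^\omega$ belongs to $\mathcal L$ and $\lambda:\Sigma\to\Gamma\cup\{\eps\}$. It holds on a trace $\sigma$ if $\lambda(\sigma)\in L$. The logic $B(\mathcal L)$ consists of the Boolean combinations of atoms.

\begin{Theorem}\label{thm:dich}
If $\Synt(L)\in\DS$ for every $L\in\mathcal L$, then model checking PRSs against $B(\mathcal L)$ on infinite runs is decidable. Otherwise it is undecidable, even for PA and one fixed formula.
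\end{Theorem}

\begin{proof}
In the first case, write the negation of the given formula as a positive combination of atoms and negated atoms. It is absorbing by Proposition~\ref{prop:abs}(1,2), so Proposition~\ref{prop:switch}(1) and Theorem~\ref{thm:main} apply. The second case is Theorem~\ref{thm:undec}.
\end{proof}

The criterion can be tested for each given $L$. It admits properties outside ALTL, such as ``the number of $a$'s is finite and even''. Languages definable in ALTL have aperiodic syntactic monoids \cite{PP}, so for them the criterion is definability in $\mathrm{FO}^2[<]$. Thus an ALTL fragment that is closed under Boolean operations and inverse relabellings cannot go beyond $\mathrm{FO}^2[<]$ and stay decidable.

We therefore give up negation, and describe \emph{violations} by the formulae
\begin{equation}\label{eq:frag}
\chi::=\xi\mid\chi\wedge\chi\mid\chi\vee\chi\mid\ang a\chi\mid\psi\,U\chi\mid GF\chi .
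\end{equation}
Here $\psi$ is propositional, and $\xi$ is any regular language with syntactic monoid in $\DS$, tested on the current suffix. In particular $\xi$ may be given by a formula of $\mathrm{LTL}(F_s,P_s)$.

\begin{Theorem}\label{thm:altl}
Model checking weakly extended PRSs against formulae $\neg\chi$, with $\chi$ as in \eqref{eq:frag}, is decidable, both on all runs and on infinite runs.
\end{Theorem}

\begin{proof}
Every $\chi$ is absorbing, by induction using Proposition~\ref{prop:abs}. Indeed, $\ang a\chi$ is $\{a\}\chi$, and $\psi\,U\chi$ is $A^*\chi$, where $A$ is the set of actions satisfying $\psi$. The languages $\{a\}$ and $A^*$ have commutative syntactic monoids. The infinite words of $GF\chi$ are those with infinitely many suffixes in $\chi$, and its finite part is $\Sigma^*$ or $\emptyset$.

Now drop the control states, and give each rule its own name as action. Let $\lambda$ map these names to the original actions. The derivations of the extended system are the derivations of this PRS whose trace is a path of the control graph from the initial state. For infinite runs, intersect $\lambda^{-1}(\chi)$ with the set of infinite such paths and solve Problem~1(a). For finite runs ending in state $q$, intersect it with the set of such paths ending in $q$, and solve Problem~1(b) with $D$ the set of rules with source $q$. These intersections are absorbing by Proposition~\ref{prop:abs}(2,4).
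\end{proof}

\begin{Remark}
The example of the introduction is $\neg\chi$ for
\[
\chi=(GFp\to GFq)\wedge GF\ang{\mathit{enter}}(\neg\mathit{exit}\;U\,\mathit{enter}).
\]
On infinite words, fragment \eqref{eq:frag} contains LIO, and hence the negations of $\mathrm{LTL}^{det}$ formulae \cite{BRS}. To see that it is larger than the earlier fragments, take $GF\ang ab$ over $\{a,b,c\}$. For every $n$, its syntactic congruence separates $e=(acb)^n$ from $(e\,ab\,e)^n$. So its monoid is not in $\DS$ (Proposition~\ref{prop:green}), and it is not expressible in $\mathrm{LTL}(F_s,P_s)$. Nor is it in LIO. That logic corresponds to almost linear B\"uchi automata \cite{BRS}, and such an automaton accepting $(abc)^\omega$ accepts $(abc)^k(acb)^\omega$ for large $k$.
\end{Remark}

\section{Decidability results}\label{sec:dec}

We prove Theorem~\ref{thm:main}, first for systems in normal form and then in general.

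Fix a $K$-switching monitor. A \emph{$k$-pattern} is a tuple $\tau=(m_1,\dots,m_k)$ of $\approx$-classes. It denotes the regular language
\[
[\tau]=\{u_1\cdots u_k\mid m_i\preceq u_i\text{ for all }i\}.
\]
There are finitely many $k$-patterns. Concatenating patterns concatenates their languages, and padding a pattern with the class of $\eps$ leaves its language unchanged. Bounded switching is used through the following observation.

\begin{Lemma}[Exchange]\label{lem:exch}
Let $w$ be an interleaving of $u$ and $v$. There is a $K$-pattern $\tau$ with $u\in[\tau]$ such that every $u'\in[\tau]$ has an interleaving $w'$ with $v$ satisfying $w\preceq w'$.
\end{Lemma}

\begin{proof}
Take $w\preceq v_0u_1v_1\cdots u_Kv_K$, and let $\tau$ list the classes of the $u_i$. If $u_i\preceq u_i'$ for all $i$, then $w\preceq v_0u_1'v_1\cdots u_K'v_K$.
\end{proof}

\subsection{Derivations of PRSs in normal form}\label{sec:nf}

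In this subsection $\Re$ is in normal form and actions are ignored. The monitor is over the alphabet $\Re$, and $L\subseteq\Re^\omega$ is a regular language that it recognizes. All derivations start from a variable. We construct a Petri net that has an infinite firing sequence with label in $L$ exactly when $\Re$ has an infinite derivation with word in $L$.

\begin{Remark}
Every reachable term has the form $X_1\pp\cdots\pp X_p\pp(Y_1.t_1)\pp\cdots\pp(Y_q.t_q)$, where the $t_i$ are nonempty terms of the same form. We view it as a tree. The root has the \emph{marking} $\{X_1,\dots,X_p\}$, a multiset, and has children $t_i$ with \emph{frozen variables} $Y_i$. Each step is \emph{performed at} one node.
\begin{itemize}
\item A PAR rule changes the marking of the node.
\item A call $X\to Y.Z$ removes $X$ and creates a child with frozen variable $Y$ and marking $\{Z\}$.
\item A return $Y.W\to W'$ deletes a childless child with frozen variable $Y$ and marking exactly $\{W\}$, and adds $W'$. We say that this child \emph{returns}.
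\end{itemize}
We regard a derivation as specifying the nodes involved in each step. Its \emph{tree} consists of the root and all nodes ever created.
\end{Remark}

\begin{Definition}[Subderivation]
The \emph{subderivation} of a node $c$ is the sequence of steps performed at $c$ and its descendants. It is a derivation from the initial variable $Z$ of $c$.
\end{Definition}

\begin{Definition}[Summary]
There are three kinds of \emph{summaries}.
\begin{enumerate}
\item A \emph{closed summary} $(Z,u,W)$: here $u$ is the word of a finite derivation from $Z$ to the variable $W$.
\item An \emph{open summary} $(Z,u)$: here $u$ is finite or ultimately periodic, and is the word of a derivation from $Z$.
\item A \emph{link} $(Z,u,r,v)$: here $r$ is a call rule, and $urv$ is the word of a finite derivation from $Z$ in which the node created by this distinguished $r$ performs no step and does not return.
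\end{enumerate}
For each summary we fix one such derivation, its \emph{witness}. Witnesses occur only in proofs and need not be computed.
\end{Definition}

\begin{Remark}[Substitution]\label{rem:subst}
Let $c$ be a non-root node with initial variable $Z$. Outside its subderivation, the only step that inspects the subtree of $c$ is the return of $c$. So we may delete the subderivation and insert any other derivation from $Z$, interleaved arbitrarily with the steps after the call of $c$. If $c$ returns, the new derivation must precede the return and end in the same variable.

Similarly, let $c'$ be a non-returning child of $c$. Suppose that only finitely many steps of the subderivation of $c$ lie outside that of $c'$. These steps define a link $(Z,u,r,v)$, where $r$ is the call of $c'$. They may be replaced by the witness of any link $(Z,u',r,v')$, inserted after the call of $c$, with the distinguished step left in its place. The subderivation of $c'$ then takes place in the node created by that step.
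\end{Remark}

The idea is to combine substitution with Lemma~\ref{lem:exch}. A subderivation matters only through a pattern, so finitely many representative words suffice. A child that follows a fixed word can be represented by a token in the marking of its parent.

\begin{Definition}
Let $S$ be a finite set of summaries. The Petri net $N(S)$ has places $Z$ and $Z^\circ$ for $Z\in\Var$, and its transitions are labelled by rules of $\Re$. A \emph{path} is a chain of transitions that moves one token through fresh places. The net consists of:
\begin{enumerate}
\item the PAR rules, each labelled by itself;
\item for each call $r=X\to Y.Z$, each $(Z,u,W)\in S$ and each return $r'=Y.W\to W'$, a path from $X$ to $W'$ labelled $rur'$;
\item for each call $r=X\to Y.Z$ and each $(Z,u)\in S$, a path from $X$ labelled $ru$, ending in a dead place if $u$ is finite and in a cycle otherwise;
\item for each call $r=X\to Y.Z$, a transition from $X$ to $Z^\circ$ labelled $r$;
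\item for each link $(Z,u,r,v)\in S$ with $r=X'\to Y'.Z'$, a path from $Z^\circ$ to a dead place labelled $urv$, whose distinguished transition also puts a token on $Z'^\circ$.
\end{enumerate}
\end{Definition}

A non-root node $c$ is \emph{covered} by $S$ in each of the following cases.
\begin{itemize}
\item It returns, and its subderivation defines a closed summary in $S$.
\item It does not return, and its subderivation defines an open summary in $S$.
\item There are non-returning nodes $c=c_0,c_1,c_2,\dots$, each a proper descendant of the previous one, with the following property. For every $i$, the steps in the subderivation of $c_i$ but not in that of $c_{i+1}$ define a link in $S$, whose distinguished step creates $c_{i+1}$.
\end{itemize}

The next four lemmata are proved in Appendix~B. The first relates the net to the system.

\begin{Lemma}\label{lem:net}
Let $Z,W\in\Var$.
\begin{enumerate}
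\item The label of a firing sequence of $N(S)$ from $\{Z\}$ is the word of a derivation from $Z$. If the sequence ends in $\{W\}$, the derivation can be chosen to end in $W$.
\item If all children of the root of a derivation from $Z$ are covered, its word labels a firing sequence of $N(S)$ from $\{Z\}$. If the derivation ends in $W$, the sequence can be chosen to end in $\{W\}$.
\end{enumerate}
\end{Lemma}

\begin{Lemma}\label{lem:fin}\leavevmode
\begin{enumerate}
\item For each $k\ge1$ one can compute a finite set $S^k$ of closed and finite open summaries with the following property. For every $k$-pattern $\tau$ and every closed or open summary with word in $[\tau]$, the set $S^k$ contains a summary of the same kind, with the same variables and with word in $[\tau]$.
\item One can compute a finite set $S^{link}$ of links with the following property. For all $2K$-patterns $\tau,\tau'$ and every link $(Z,u,r,v)$ with $u\in[\tau]$ and $v\in[\tau']$, it contains a link $(Z,u',r,v')$ with $u'\in[\tau]$ and $v'\in[\tau']$.
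\end{enumerate}
\end{Lemma}

Put $S_0=S^{2K}\cup S^{link}$. A \emph{piece} of a derivation is either a finite subderivation of a non-root node $c$, or a finite set of steps between nodes $c$ and $c'$ as in the second part of Remark~\ref{rem:subst}. Its nodes are those of the subtree of $c$, less those of the subtree of $c'$ in the second case. Infinitely many pieces can be replaced at once.

\begin{Lemma}\label{lem:pieces}
Consider an infinite derivation with word in $L$, and a family of pieces with pairwise disjoint sets of nodes. All these pieces can be replaced by witnesses of summaries in $S_0$, as in Remark~\ref{rem:subst}, so that the result is an infinite derivation with word in $L$.
\end{Lemma}

Infinite subderivations are harder, because they can be nested infinitely deep and so cannot be replaced from the leaves upwards. Call a node \emph{busy} if infinitely many steps are performed at it. Call a derivation \emph{thin} if its tree has finitely many busy nodes and finitely many infinite branches.

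\begin{Lemma}\label{lem:thin}
If some infinite derivation from $X$ has its word in $L$, then so does a thin one.
\end{Lemma}

Finally we enlarge $S_0$. Start with $S=S_0$. Suppose there are a variable $Z$ and $K$-patterns $\tau_0,\tau$ such that
\begin{itemize}
\item $N(S)$ has an infinite firing sequence from $\{Z\}$ with label in $[\tau_0][\tau]^\omega$, and
\item $S$ contains no $(Z,u)$ with $u$ an infinite word of $[\tau_0][\tau]^\omega$.
\end{itemize}
Then compute an ultimately periodic such label $u$, add $(Z,u)$ to $S$, and repeat. This is effective by Proposition~\ref{prop:pn}, and $(Z,u)$ is a summary by Lemma~\ref{lem:net}(1). Each triple $(Z,\tau_0,\tau)$ is used at most once, so the procedure stops with a finite set $S_1$.

\begin{Theorem}\label{thm:net}
There is an infinite derivation from $X$ with word in $L$ if and only if $N(S_1)$ has an infinite firing sequence from $\{X\}$ with label in $L$.
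\end{Theorem}

The proof is in Appendix~C. The condition on $N(S_1)$ is decidable by Proposition~\ref{prop:pn}.

\subsection{Decidability of Problem 1 for unrestricted PRSs}

Consider an instance of Problem~1. We adapt the normal form construction of \cite{RMayr}, checking that it preserves traces.

Let $m\ge1$ bound the number of variable occurrences in $t_0$ and in each side of each rule. Let $\Tm$ be the finite set of terms with at most $m$ occurrences, including $\eps$. Call a nonempty term \emph{prime} if it is not a sequential composition of two nonempty terms. The system $\Re'$ has a variable $\ang s$ for each $s\in\Tm$. It has a \emph{visible} rule $\ang s\xrightarrow{a}\ang{s'}$ for each rule $s\xrightarrow{a}s'$ of $\Re$. It also has the following \emph{silent} rules, in both directions:
\[
\ang{s\pp t}\leftrightarrow\ang s\pp\ang t\quad(s\pp t\in\Tm),\qquad\quad
\ang{f.t}\leftrightarrow\ang f.\ang t\quad(f\text{ prime},\ f.t\in\Tm).
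\]
Here $s$ and $t$ may be $\eps$. The system $\Re'$ is in normal form. Let $\lambda$ map visible rules to their actions and silent rules to $\eps$.

\begin{Lemma}\label{lem:nf}
Let $h$ substitute $s$ for each variable $\ang s$. The system $\Re$ has a finite derivation from $t_0$ to $t$ with trace $\sigma$ if and only if $\Re'$ has one from $\ang{t_0}$ to some $T$ with $h(T)=t$, whose word is mapped to $\sigma$ by $\lambda$. The infinite traces from $t_0$ are the infinite $\lambda$-images of words of derivations from $\ang{t_0}$.
\end{Lemma}

\begin{proof}
Silent steps preserve $h$, and $h$ maps a visible step to a step of $\Re$ with the same action. This gives one direction.

For the other, write $\equiv$ for reachability by silent steps, which is symmetric. Each term is uniquely of the form $t=X_1\pp\cdots\pp X_p\pp(f_1.t_1)\pp\cdots\pp(f_q.t_q)$ with $f_i$ prime and $t_i\neq\eps$. Put
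\[
\kappa(t)=\ang\eps\pp\ang{X_1}\pp\cdots\pp\ang{X_p}\pp(\ang{f_1}.\kappa(t_1))\pp\cdots\pp(\ang{f_q}.\kappa(t_q)).
\]
This is defined when all primes met in the recursion lie in $\Tm$, and then $h(\kappa(t))=t$. By induction on size, $\kappa(s)\equiv\ang s$ for $s\in\Tm$. Since $\ang\eps\equiv\ang\eps\pp\ang\eps$, we also have $\kappa(s\pp t)\equiv\kappa(s)\pp\kappa(t)$.

It suffices to prove the following. If $t\xrightarrow{a}t'$ and $\kappa(t)$ is defined, then $\kappa(t')$ is defined and is reached from $\kappa(t)$ by silent steps and one visible $a$-step. We use induction on the inference of the step, adding sequential contexts one prime at a time. For a rule, $\kappa(t)\equiv\ang t\xrightarrow{a}\ang{t'}\equiv\kappa(t')$. For a parallel context, use the second equivalence above. For a step $f.s\xrightarrow{a}f.s'$, the induction hypothesis leads from $\kappa(f.s)$ to $\ang\eps\pp(\ang f.\kappa(s'))$. This is $\kappa(f.s')$ if $s'\neq\eps$. If $s'=\eps$, it is equivalent to $\ang f$ and hence to $\kappa(f)$.
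\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute $K$ by Proposition~\ref{prop:switch}(2). Transport the monitor to the alphabet $\Re'$ by Proposition~\ref{prop:switch}(3), with $\sim$ distinguishing only empty from nonempty words. The new monitor recognizes the regular language $\lambda^{-1}(L\cap\Sigma^\omega)$. Part~(a) follows from Lemma~\ref{lem:nf} and Theorem~\ref{thm:net}.

For part~(b), let $\alpha(t)$ record three things: the term $t$ itself if $t\in\Tm$; the set $P(t)$ of $s\in\Tm$ such that $t=s\pp t'$ for some $t'$; and the set of rules of $\Re$ applicable to $t$. The map $\alpha$ takes finitely many values.

We can compute $\alpha(s\pp t)$ from $\alpha(s)$ and $\alpha(t)$. Indeed, $P(s\pp t)$ consists of the terms $s'\pp t'\in\Tm$ with $s'\in P(s)$ and $t'\in P(t)$. A rule applies to $s\pp t$ if and only if it applies to $s$ or to $t$, or its left-hand side is in $P(s\pp t)$. For a prime $f\in\Tm$ we can also compute $\alpha(f.t)$ from $\alpha(t)$. Indeed, if $t\ne\eps$ then $P(f.t)=\{\eps,f.t\}\cap\Tm$, and a rule applies to $f.t$ if and only if it applies to $t$ or its left-hand side is $f.t$.

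Add to $\Re'$ a variable $E_\beta$ for each possible value $\beta$, and the silent rules
\[
\ang s\to E_{\alpha(s)},\qquad E_{\alpha(s)}\pp E_{\alpha(t)}\to E_{\alpha(s\pp t)},\qquad\ang f.E_{\alpha(t)}\to E_{\alpha(f.t)} .
\]
Every term $T$ reachable in $\Re'$ now rewrites silently to $E_{\alpha(h(T))}$. Conversely, in any derivation, annotate each occurrence of a new variable with the term from which it was folded, and let $h$ return the annotation. The new rules then preserve $h$. Hence~(b) holds if and only if there is a closed summary $(\ang{t_0},u,E_\beta)$ with $\lambda(u)\in L$, where $\beta$ lists no rule of $D$. The condition $\lambda(u)\in L$ is upward closed for the monitor transported to the enlarged system. So it suffices to inspect the set $S^1$ of Lemma~\ref{lem:fin}.
\end{proof}

\section{Undecidability outside $\DS$}

\begin{Theorem}\label{thm:undec}
Let $L\subseteq\Gamma^\omega$ be $\omega$-regular with $\Synt(L)\notin\DS$. There is a formula of $B(\{L\})$ for which model checking PA on infinite runs is undecidable.
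\end{Theorem}

As in \cite{BH,BKRS}, the property will synchronize two sequential processes. The point is to extract the means of synchronization from an arbitrary $L$, whose truth may not depend on any finite prefix. The following lemma, proved in Appendix~D, does this. Write $\overline L=\Gamma^\omega\setminus L$.

\begin{Lemma}\label{lem:test}
If $\Synt(L)\notin\DS$, there are $x,y\in\Gamma^+$ for which one of the following holds.
\begin{description}
\item[I.] There are finitely many triples $(p_j,s_j,L_j)$, with $p_j\in\Gamma^*$, $s_j\in\Gamma^\omega$ ultimately periodic and $L_j\in\{L,\overline L\}$, with two properties. First, $p_j(xy)^ms_j\in L_j$ for all $j$ and all $m\ge1$. Second, for each $w\in\Gamma^*xx\Gamma^*$ there is a $j$ with $p_jws_j\notin L_j$.
\item[II.] There are $p\in\Gamma^*$ and $L_0\in\{L,\overline L\}$ such that $p(xy)^\omega\in L_0$, while $p\sigma\notin L_0$ for every $\sigma\in\al(xy)^\omega$ with infinitely many occurrences of the factor $xx$.
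\end{description}
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
It is undecidable whether two context-free languages $C_1,C_2\subseteq\{02,12\}^+$ intersect. Note that adjacent letters of their words differ.

The actions are letters of several disjoint copies of $\Gamma$. Six of the copies, called \emph{views}, are indexed by $(c,i)\in\{0,1,2\}\times\{1,2\}$. Write $w_{c,i}$ for the copy of $w$ in view $(c,i)$, and define morphisms
\[
B_1(c)=(xx)_{c,1}\,(yy)_{c,2},\qquad B_2(c)=(yy)_{c,1}\,(xx)_{c,2}.
\]
Grammars in Greibach normal form give PA variables $P_1,P_2$ such that the traces leading from $P_i$ to $\eps$ form $B_i(C_i)$. A \emph{round} is a trace leading from $P_1\pp P_2$ to $\eps$. It is an interleaving of $B_1(z_1)$ and $B_2(z_2)$, for some $z_1\in C_1$ and $z_2\in C_2$. We need two facts.

\emph{If $C_1\cap C_2\neq\emptyset$, some round projects into $(xy)^*$ in every view.} Take $z_1=z_2$. For each letter $c$ of this word, schedule $(xyxy)_{c,1}$ and then $(xyxy)_{c,2}$.

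\emph{If $C_1\cap C_2=\emptyset$, every round has the factor $xx$ in its projection to some view.} Suppose a round has no such factor, and let $c$ be the $k$th letter of $z_1$. The corresponding $(xx)_{c,1}$ must be interrupted by an action of $P_2$ in view $(c,1)$. That action comes from an occurrence of $c$ in $z_2$, say at position $f(k)$. The map $f$ is nondecreasing, and it is strictly increasing because adjacent letters of $z_1$ differ. So $z_1$ is a subsequence of $z_2$. The views $(c,2)$ give the converse. Thus $z_1=z_2$, a contradiction.

A finite-state controller can start a round by a rule $X\to X'.(P_1\pp P_2)$, and it resumes as $X'$ exactly when the round is complete. As $L\neq\emptyset$, we can fix $uv^\omega\in L$. One further copy of $\Gamma$ is called the \emph{clock}. In each case we define a conjunction $\Phi$, one of whose atoms says that the projection to the clock is in $L$.

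\emph{Case II.} The controller emits $p$ in each view and $u$ on the clock. Then it repeats the following forever: emit $xy$ in each view, emit $v$ on the clock, and start a round. The clock atom holds exactly when all rounds terminate, and then all six projections are infinite. The other conjuncts of $\Phi$ are atoms or negated atoms saying that these projections lie in $L_0$. If $C_1\cap C_2\ne\emptyset$, all six can be made equal to $p(xy)^\omega$. Otherwise one of them has infinitely many factors $xx$, and $\Phi$ fails.

\emph{Case I.} Use one more copy of $\Gamma$ for each $j$. The controller emits each $p_j$ in copy $j$, emits $xy$ in each view, and starts a single round. Afterwards it emits, in rotation, the letters of $uv^\omega$ on the clock and of each $s_j$ in copy $j$. The clock atom says that the round terminates. For each view and each $j$, a conjunct of $\Phi$ says that the joint projection to this view and copy $j$ lies in $L_j$. This projection is $p_jws_j$, where $w$ is $xy$ followed by the projection of the round. If $C_1\cap C_2\neq\emptyset$, every $w$ can be made a power of $xy$. Otherwise some $w$ contains $xx$, and $\Phi$ fails.

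In both cases $\Phi$ depends only on $L$, and all infinite runs satisfy $\neg\Phi$ if and only if $C_1\cap C_2=\emptyset$.
\end{proof}

\section*{Conclusion}

Bounded switching allows the recursion of a PRS to be compiled into a Petri net, for infinite as well as finite runs. For $\omega$-regular logics closed under Boolean operations, renaming and hiding, decidability on infinite runs is determined by membership in $\DS$. For logics not closed under negation we have given a sufficient condition only, and do not claim that it is necessary. The exact boundary in that setting, and the complexity of our procedure, are left open.

\newpage
\appendix
\noindent{\LARGE\textbf{APPENDIX}}

\section{Simple properties of monoids and monitors}

We use four standard facts on Green's relations in a finite monoid \cite{Alm,PP}.
\begin{itemize}
\item If $s\in tM$ and $s\mathrel\Jc t$, then $s\mathrel\Rc t$; the dual statement also holds.
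\item If $a\mathrel\Jc b$, some element of their $\Jc$-class lies in $Ma\cap bM$.
\item If $x$ is $\Jc$-equivalent to an idempotent, then $xyx=x$ for some $y$.
\item Two $\Jc$-equivalent idempotents can be written as $ab$ and $ba$.
\end{itemize}
The following consequence is also standard.

\begin{Proposition}\label{prop:green}
Let $J$ be the $\Jc$-class of an idempotent $e$ in a finite monoid with exponent $n$.
\begin{enumerate}
\item If $J$ is closed under products, the elements $z\ge_\Jc e$ form a submonoid, and each satisfies $(eze)^n=e$.
\item Otherwise there are $x\in J$ and $y$ such that $xy$ is an idempotent of $J$ and $xx<_\Jc x$.
\end{enumerate}
\end{Proposition}

\begin{proof}
(1) If $e=paq=p'bq'$, then $epa$ and $bq'e$ lie in $J$. So does their product, and hence $ab\ge_\Jc e$. In particular $eze\in J$ whenever $z\ge_\Jc e$. By the first fact, $eze$ then lies in the maximal subgroup with identity $e$.

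(2) Take $a,b\in J$ with $ab\notin J$, and take $x\in J\cap Ma\cap bM$. Then $xx\le_\Jc ab<_\Jc x$. Choose $y$ with $xyx=x$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:switch}]
We regard an interleaving of $u$ and $v$ as a word whose positions have two colours. For a coloured word $x$, let $\hat x$ list first its letters of the first colour and then those of the second.

(1) Let $M$ be the monoid of the monitor and $n$ an exponent. By Ramsey's theorem, choose $R$ such that every map from the pairs of $R+1$ points to $M^2$ is constant on the pairs of some $3n+1$ points. Given $w$, choose an interleaving $w'\succeq w$ of $u$ and $v$ with the fewest colour changes.

Suppose $w'$ has at least $5R$ changes. Cut it into $R$ factors, each containing at least four changes. Map each pair of cut points to the classes of $x$ and $\hat x$, where $x$ is the factor between them. We obtain consecutive factors $x_1,\dots,x_{3n}$ with $x_i\approx x_1\approx x_1x_1$ and $\hat x_i\approx\hat x_1$ for all $i$. Replace $x_{3j-1}$ by $\hat x_{3j-1}$ for $j=1,\dots,n$. The result is still an interleaving of $u$ and $v$. The factor $x_1\cdots x_{3n}\approx x_1$ has become equivalent to $(x_1\hat x_1x_1)^n$, which dominates $x_1$ by absorption. Each replacement removes at least three inner changes and adds at most two at its ends. This contradicts minimality, so $K=5R$ works.

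(2) Fix $K$. Whether a coloured word has the required factorizations depends only on its class and on the tuples of classes into which its two projections can be factored. So the coloured words that have them form an effectively regular set. Test this set for universality for $K=1,2,\dots$.

(3) The relation is clearly a monitor. Apply $K$-switching to $\lambda(w)$. The resulting factorizations of $\lambda(u)$ and $\lambda(v)$ lift to $u$ and $v$, since $\lambda$ maps a letter to at most one letter. All interleavings of $u$ and $v$ are $\sim$-equivalent.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:abs}]
(1) The congruence ``$u\equiv_Lv$ and $\al(u)=\al(v)$'' is a monitor recognizing $L$ and its complement. Its monoid is in $\DS$. Every letter of $w$ is $\Jc$-above $w^n$, so the monitor is absorbing by Proposition~\ref{prop:green}(1).

(2) The intersection of two absorbing monitors is absorbing, and recognizes every language recognized by either one. The languages recognized by one monitor are closed under union and intersection. For an inverse image, use ``$\lambda(u)\preceq\lambda(v)$, and $u,v$ are both empty or both nonempty''.

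(3) Both languages are effectively regular. Let an absorbing monitor $\preceq$ recognize $R$ and $L$. We use a form of the Sch\"utzenberger product. Put $u\preceq'v$ if for each factorization $u=u'u''$ there is a factorization $v=v'v''$ with $u'\preceq v'$ and $u''\preceq v''$. This is a computable monitor, since it is compatible with concatenation and depends only on the sets of pairs of classes given by such factorizations.

Suppose $u_i\preceq'v_i$ for all $i$. A cut of $u_0u_1\cdots$ within $u_i$, with prefix in $R$ and suffix in $L$, yields such a cut of $v_0v_1\cdots$ within $v_i$. So $\preceq'$ recognizes both languages.

Let $n$ be an exponent of both monitors, let $\al(z)\subseteq\al(w)$, and put $g=(w^nzw^n)^n$. Any factorization of $w^nw^n$ into two parts leaves one of the two copies of $w^n$ uncut. Replace that copy by $g\succeq w^n$. This gives a dominating factorization of $gw^n$ or of $w^ng$. Both words are $\preceq'$-equivalent to $g$, so $g$ too has a dominating factorization. Hence $w^n\preceq'w^{2n}\preceq'g$.

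(4) Put $u\preceq v$ if $u,v$ are both empty or both nonempty, and $v$ is a path from $p'$ to $q'$ whenever $u$ is. This monitor recognizes the languages in question. Let $n$ be an exponent larger than the number of vertices. If $w^n$ is a path, one of its copies of $w$ stays at a single vertex. Then all letters of $w$ are loops at that vertex, and $(w^nzw^n)^n$ is a path with the same ends.
\end{proof}

\section{Proof of Lemmata \ref{lem:net}--\ref{lem:thin}}

\subsection{Proof of Lemma \ref{lem:net}}

(1) We simulate the firing sequence step by step. The tokens on $\Var$ are the marking of the root. A token on a path stands for a node that is executing the witness of the corresponding summary. A token on $Z^\circ$ stands for a node with marking $\{Z\}$ that has not yet moved and will never return.

These executions do not interfere with one another. In particular, the witness of a link never uses or deletes its distinguished node, so that node is free to be represented by the new token on $Z'^\circ$. At the last transition of a path of kind~2, the witness has reached $W$, so the return is enabled. Thus each transition is matched by a step using the rule that labels it.

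A token that enters a part of kind 3, 4 or 5 never disappears and never comes back to $\Var$. So if the final marking is $\{W\}$, every child has returned and the final term is $W$.

(2) For each child of the root, send a token along the path of the summary that covers it. For a child covered by links, use the transition of kind~4, and send the token of $c_i$ along the path of the $i$th link. Every step of the subderivation belongs to one of these links, since the depth of $c_i$ tends to infinity. Fire the transitions in the order of the derivation. If the derivation ends in $W$, all children have returned, and the final marking is $\{W\}$. \qed

\subsection{Proof of Lemma \ref{lem:fin}}

(1) Start with $S=\emptyset$, and apply the following two operations as long as possible. Here $Z,W\in\Var$ and $\pi$ is a $kK$-pattern.
\begin{itemize}
\item If $N(S)$ has a firing sequence from $\{Z\}$ to $\{W\}$ with label $u\in[\pi]$, and $S$ has no $(Z,u',W)$ with $u'\in[\pi]$, add $(Z,u,W)$.
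\item If $N(S)$ has a finite firing sequence from $\{Z\}$ with label $u\in[\pi]$, and $S$ has no $(Z,u')$ with $u'\in[\pi]$, add $(Z,u)$.
\end{itemize}
The operations are effective by Proposition~\ref{prop:pn}, and they add summaries by Lemma~\ref{lem:net}(1). Each is applied at most once for each choice of variables and pattern. Let $S^k$ be the final set.

Let $d$ be a finite derivation from $Z$ with word in $[\tau]$, and cut it into $k$ blocks according to $\tau$. We treat its non-root nodes one at a time, children before parents, making each of them covered by $S^k$. Nodes introduced by a substitution are not treated.

When the turn of $c$ comes, all its children are covered. Consider the steps after the call of $c$, and before its return if there is one. They meet each block in an interval, possibly empty. Apply Lemma~\ref{lem:exch} to each of these $k$ intervals, taking for $u$ its steps in the subderivation of $c$. Concatenating the patterns gives a $kK$-pattern $\pi$, and the word of the subderivation lies in $[\pi]$.

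By Lemma~\ref{lem:net}(2), this word labels a firing sequence of $N(S^k)$, with the appropriate final marking if $c$ returns. No operation applies to $S^k$. Hence $S^k$ contains a summary with the same variables and with word in $[\pi]$, closed if $c$ returns and open otherwise. Substitute its witness, interleaved in each interval as in Lemma~\ref{lem:exch}. Now $c$ is covered, and each block has been replaced by a dominating one. The subderivations of nodes that are neither ancestors nor descendants of $c$ are unchanged.

At the end all children of the root are covered, and the word is still in $[\tau]$. If $d$ ended in $W$, the new derivation does too. Pad $\tau$ to length $kK$. Lemma~\ref{lem:net}(2), with the fact that no operation applies, gives the required summary.

(2) Fix a call rule $r=X\to Y.Z'$. Add a fresh variable $H$ and a PAR rule $\sharp=X\to H$. No rule consumes $H$, so it has the same effect as a child that never moves and never returns. Hence $(Z,u,r,v)$ is a link if and only if $u\sharp v$ is the word of a derivation from $Z$ in the enlarged system, with $u,v$ free of $\sharp$.

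Apply Proposition~\ref{prop:switch}(3), with $\lambda$ erasing $\sharp$, and with $\sim$ recording emptiness and whether $\sharp$ occurs zero times, once, or more often. The resulting monitor is $K$-switching. The only word above $\sharp$ is $\sharp$, and the words above a $\sharp$-free word are the same as before. So $[\tau]\sharp[\tau']$ is the language of a $(4K+1)$-pattern. Apply part~(1) with $k=4K+1$, and turn the open summaries with exactly one $\sharp$ into links. Do this for every $r$. \qed

\subsection{Proof of Lemma \ref{lem:pieces}}

The \emph{span} of a piece with top node $c$ is the least interval of the derivation containing the call of $c$, the steps of the piece, and the return of $c$ if there is one. Spans are finite, and only finitely many begin before a given position. Cut the derivation into finite nonempty blocks $w_0,w_1,\dots$, placing each cut after the ends of all spans that begin before the previous cut. Then each span lies within two consecutive blocks.

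Treat the pieces in the order in which their spans begin. Suppose the call of $c$ is in block $i$. Consider the part of blocks $i$ and $i+1$ after this call, and before the return of $c$ if there is one.

If the piece is a whole subderivation, the block boundary divides this part into two intervals, possibly empty. Lemma~\ref{lem:exch} gives a $2K$-pattern, and $S^{2K}$ has a matching summary. If the piece defines a link, keep its distinguished step fixed. There are then two intervals on each side of that step, again possibly empty. They give two $2K$-patterns, and $S^{link}$ has a matching link. In either case substitute the witness, interleaved as in Lemma~\ref{lem:exch}.

Blocks $i$ and $i+1$ are replaced by dominating blocks. The distinguished step and all steps outside the piece keep their order and their blocks. So the spans of the untreated pieces remain within the same blocks as before.

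Each block is changed finitely often, and so has a final value $w_i'\succeq w_i$, which is nonempty. Every finite prefix of the limit is a prefix of one of the intermediate derivations. The limit is therefore an infinite derivation. Its word $w_0'w_1'\cdots$ is in $L$ because the monitor recognizes $L$. \qed

\subsection{Proof of Lemma \ref{lem:thin}}

We adapt the self-covering argument for Petri nets. Call a node \emph{main} if it never returns. The root is main, and so is the parent of any other main node. By Lemma~\ref{lem:pieces}, we may assume that every returning child of a main node executes one of the finitely many witnesses of $S_0$.

An \emph{item} is either a variable, or a triple consisting of a frozen variable, one of these witnesses, and a position in it. There are finitely many items. At any time, the \emph{content} of a main node is the multiset of items describing its marking and its current returning children.

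Each step is \emph{owned} by the nearest main node at or above the node where it is performed. A step removes some items from the content of its owner. It then either adds some items, or creates a main child with content $\{Z\}$. It can be repeated, with the same rule and the same effect, at any node whose content includes the removed items.

By Ramsey's theorem there are times $n_0<n_1<\cdots$ such that the factors of the word between any two of them are all $\approx$-equivalent. By the lemmas of Dickson and Higman, finite families of contents are well-quasi-ordered by embedding. So there are $i<j$ with the following property. Let $P$ and $P'$ be the sets of main nodes existing at times $n_i$ and $n_j$. Then there is an injection $\phi:P\to P'$ such that the content of each $p\in P$ at time $n_i$ is included in that of $\phi(p)$ at time $n_j$. Let $x$ be the word up to time $n_i$, and $y$ the word between $n_i$ and $n_j$. The original word is $x$ followed by factors equivalent to $y$, so $xy^\omega\in L$.

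We build a derivation with word $xy^\omega$. First perform $x$, and then proceed in stages $\ell=1,2,\dots$. At the start of stage $\ell$ we have an injection $\rho_\ell$ from $P$ to the existing main nodes, such that the content of $\rho_\ell(p)$ includes the content that $p$ had at time $n_i$. Let $\rho_1$ be the identity. In stage $\ell$, repeat the steps of $y$, with $\rho_\ell(p)$ in the role of $p$ and with new main nodes in the roles of $P'\setminus P$. This extends $\rho_\ell$ to an injection $\rho_\ell'$ on $P'$. At the end of the stage, the content of $\rho'_\ell(p')$ includes the content that $p'$ had at time $n_j$. So we may put $\rho_{\ell+1}=\rho_\ell'\circ\phi$.

In the new derivation, a node that is not main lies within a child that advances along a finite witness. So every node with an infinite subderivation is main. Moreover, $\rho_{\ell+1}(P)$ consists of nodes of $\rho_\ell(P)$ and nodes created in stage $\ell$. Hence, among the main nodes existing at the start of stage $\ell$, only the $|P|$ nodes of $\rho_\ell(P)$ can ever own a step again.

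Take any $a$ busy nodes and any $b$ infinite branches. At the start of a sufficiently late stage, the busy nodes all exist, and the deepest existing nodes of the $b$ branches differ from them and from one another. These $a+b$ nodes are main, and each performs a later step. For a node on a branch, this step is the call creating its successor. Thus $a+b\le|P|$, and the derivation is thin. \qed

\section{Proof of Theorem \ref{thm:net}}

($\Leftarrow$) This is Lemma~\ref{lem:net}(1).

\medskip\noindent($\Rightarrow$) By Lemma~\ref{lem:thin}, take a thin derivation from $X$ with word in $L$. Call a node \emph{infinite} if its subderivation is infinite, and \emph{finite} otherwise. An infinite node does not return. If it is not busy, it has finitely many children, and one of them is infinite. So the subtree of any infinite node contains a busy node or an infinite branch.

Let $U$ consist of the root, the busy nodes and their ancestors, and the nodes lying on two different infinite branches. By thinness $U$ is finite. It is closed under ancestors, and all its nodes are infinite.

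Let $c\notin U$ be an infinite child of a node in $U$. Its subtree has no busy node and exactly one infinite branch $c=c_0,c_1,\dots$. Each $c_i$ performs finitely many steps, and its children other than $c_{i+1}$ are finite. So the steps in the subderivation of $c_i$ but not in that of $c_{i+1}$ form a piece.

Take all these pieces, together with the subderivations of all finite children of nodes in $U$. Their sets of nodes are pairwise disjoint, so Lemma~\ref{lem:pieces} applies. Afterwards every child of a node in $U$ is either in $U$ or covered by $S_0$. The nodes of $U$ are still infinite, because their own steps and the distinguished calls have been kept.

It remains to cover the non-root nodes of $U$. We treat them children before parents. Let $c$ be the next one, with initial variable $Z$. Cut the part of the derivation after the call of $c$ into finite blocks $w_1,w_2,\dots$, each containing a step of the subderivation of $c$. For $i<j$, let $\tau_{ij}$ be the pattern that Lemma~\ref{lem:exch} gives for $w_i\cdots w_{j-1}$, taking for $u$ the steps of that subderivation. By Ramsey's theorem there are indices $1<i_1<i_2<\cdots$ on whose pairs $\tau_{ij}$ has a constant value $\tau$. Put $\tau_0=\tau_{1,i_1}$.

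The word of the subderivation of $c$ lies in $[\tau_0][\tau]^\omega$. All children of $c$ are covered by $S_1$, so by Lemma~\ref{lem:net}(2) this word labels an infinite firing sequence of $N(S_1)$ from $\{Z\}$. By the construction of $S_1$, there is $(Z,u')\in S_1$ with $u'$ infinite and in $[\tau_0][\tau]^\omega$.

Substitute the witness of $(Z,u')$ for the subderivation of $c$. Use Lemma~\ref{lem:exch} to interleave its successive factors into $w_1\cdots w_{i_1-1}$, into $w_{i_1}\cdots w_{i_2-1}$, and so on. Each of these words is replaced by a dominating one, so the word of the derivation stays in $L$. Now $c$ is covered and still infinite. The subderivations of nodes that are neither ancestors nor descendants of $c$ are unchanged.

After finitely many such substitutions all children of the root are covered by $S_1$. Lemma~\ref{lem:net}(2) gives the required firing sequence. \qed

\section{Proof of Lemma \ref{lem:test}}

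Let $Q$ be the finite set of residuals $p^{-1}L$ with $p\in\Gamma^*$. Words act on $Q$ by $q\cdot w=w^{-1}q$, and $\equiv_L$-equivalent words act in the same way. Let $M_0$ be the monoid of these actions.

\medskip\noindent\textbf{Case 1: $M_0\notin\DS$.} Proposition~\ref{prop:green}(2) gives words $x,y$ such that, in $M_0$, the element $xy$ is idempotent and $xx<_\Jc x\mathrel\Jc xy$. Neither word is empty, since $x$ is not idempotent. A word $w$ with factor $xx$ acts differently from $xy$. So for some $p$ the $\omega$-regular languages $(pw)^{-1}L$ and $(pxy)^{-1}L$ differ, and they then differ on an ultimately periodic word $s$. Choose $L'\in\{L,\overline L\}$ containing $pxys$. The triple $(p,s,L')$ can be chosen to depend only on the action of $w$. All positive powers of $xy$ have the same action, so these finitely many triples satisfy \textbf{I}.

\medskip\noindent\textbf{Case 2: $M_0\in\DS$.} Let $n$ be a common exponent of $M_0$ and $\Synt(L)$.

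We first show that there are $q\in Q$ and $u,v\in\Gamma^+$ with
\begin{equation}\label{eq:two}
\al(u)=\al(v),\qquad q\cdot u=q\cdot v=q,\qquad u^\omega\in q,\qquad v^\omega\notin q .
\end{equation}
Suppose not. Let $u$ and $v$ be nonempty words with the same action and the same alphabet. They satisfy the first condition in the definition of $\equiv_L$. For the second, take any $s,t\in\Gamma^*$. The words $(ut)^n$ and $(vt)^n$ have the same alphabet, and both fix the residual $L\cdot s(ut)^n=L\cdot s(vt)^n$. Since \eqref{eq:two} fails, $s(ut)^\omega\in L$ if and only if $s(vt)^\omega\in L$. Thus $u\equiv_Lv$. So $\Synt(L)$ is a quotient of a submonoid of $M_0\times(2^\Gamma,\cup)$, and lies in $\DS$. This is a contradiction.

Fix $q,u,v$ as in \eqref{eq:two}, and put $A=\al(u)$ and $C=q\cdot A^*$. For $z\in A^*$, the word $(u^nzu^n)^n$ acts as $u^n$, by Proposition~\ref{prop:green}(1). So it leads from $q$ through $q\cdot z$ back to $q$. Hence any two residuals in $C$ are connected by words of $A^*$.

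Let $T$ be the quotient of $A^*$ by the congruence ``$\equiv_L$-equivalent and with the same alphabet''. From now on idempotents and Green's relations refer to $T$. Note that $\Jc$-equivalent words have the same alphabet. A \emph{cycle} is a pair $(r,w)$ such that $r\in C$, $\al(w)=A$, $w$ is idempotent and $r\cdot w=r$. Its \emph{sign} is the truth value of $w^\omega\in r$. The cycles $(q,u^n)$ and $(q,v^n)$ have different signs.

\emph{All cycles $(r,w)$ with $w$ in the minimal ideal of $T$ have the same sign.} Let $(r,w)$ and $(r',w')$ be two such cycles. Choose $s,s'\in A^*$ with $r\cdot s=r'$ and $r'\cdot s'=r$, and put
\[
g=(wsw's')^n,\qquad g'=(w's'ws)^n .
\]
The idempotents $g$ and $w$ both lie in the minimal ideal, and $g\in wT$, so they are $\Rc$-equivalent. Thus $gw\equiv_Lw$ and $wg\equiv_Lg$. It follows that $w^\omega$, $(gw)^\omega=g(wg)^\omega$ and $g^\omega$ belong to the same residuals. The same holds for $w'^\omega$ and $g'^\omega$. Finally, $g^\omega=ws\,g'^\omega$ and $r\cdot ws=r'$. So $g^\omega\in r$ if and only if $g'^\omega\in r'$, which proves the claim.

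Such cycles exist: take $(q,(u^nzu^n)^n)$ with $z$ in the minimal ideal. Call their sign \emph{generic}. Among the cycles of the other sign, choose $(r,w)$ with $w$ minimal for $\le_\Jc$, and let $J$ be the $\Jc$-class of $w$.

Every letter of $A$ is $\Jc$-above $w$. If $J$ were closed under products, Proposition~\ref{prop:green}(1) would put all of $T$ above $w$. Then $J$ would be the minimal ideal, contrary to the sign of $(r,w)$. So Proposition~\ref{prop:green}(2) gives $x,y\in A^*$ with $x\in J$, with $xy$ an idempotent of $J$, and with $xx<_\Jc x$. As before, $x$ and $y$ are nonempty. Also $\al(x)=\al(xy)=A$.

Choose $a,b\in A^*$ with $w\equiv_Lab$ and $xy\equiv_Lba$, and choose $p$ with $p^{-1}L=r\cdot a$. Since $(ab)^\omega=a(ba)^\omega$, we have
\[
p(xy)^\omega\in L\iff w^\omega\in r .
\]
So the truth value of $p(xy)^\omega\in L$ is not the generic sign.

Now let $\sigma\in A^\omega$ contain infinitely many factors $xx$. By Ramsey's theorem, write $\sigma=sw_1w_2\cdots$, where each $w_i$ contains $xx$ and all $w_i$ have the same idempotent image in $T$. Put $r'=r\cdot asw_1$. Then $(r',w_1)$ is a cycle, and $w_1\le_\Jc xx<_\Jc w$. By the choice of $w$, this cycle has the generic sign. Moreover,
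\[
p\sigma\in L\iff w_2w_3\cdots\in r'\iff w_1^\omega\in r' .
\]
Hence exactly one of $p\sigma$ and $p(xy)^\omega$ belongs to $L$. Condition \textbf{II} holds, with $L_0$ the member of $\{L,\overline L\}$ that contains $p(xy)^\omega$. \qed

\end{document}
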